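# Sign Recovery of Two Spatial Weight Matrices without Variance Decay, with a Sharp Threshold on Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many time periods $T$ are needed to recover the signs of both spatial weight matrices in the panel model of Lam and Souza [2014], when the noise variance does not decay and there are no external instruments. Let $n$ be the number of non-zero weights, $\omega$ their smallest magnitude, $\sigma$ the noise scale and $\kappa$ the strength of the instruments available to an oracle. For sub-Gaussian data with strictly exogenous covariates, under identification conditions and auxiliary rate conditions, we construct an estimator that is sign consistent once $T\ge(1+\delta)\,8\sigma^2\log n/(\kappa\omega)^2$. The constant 8 cannot be lowered. Consider directed networks that are tree-like to depth three, with $d$ neighbours per unit, weights $\pm\omega\to0$, standard Gaussian covariates and Gaussian noise of unknown covariance. For these the exact threshold is $8\sigma^2\log n/(d\omega^4)$, and it is attained in polynomial time. A second estimator, with no sharp constant, is sign consistent for uniformly identified networks under the weaker tail and dependence assumptions of Lam and Souza.

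*Key words and phrases.* Spatial weight matrices; sign consistency; instrumental variables; entrywise oracle inequality; minimax lower bound.

## 1 Introduction

Spatial autoregressions describe how the members of a panel influence one another. The pattern of influence is recorded in weight matrices, which are usually supplied by the analyst and are seldom known with confidence. Repeated observations offer a way of learning them.

Lam and Souza [2014] consider two unknown sparse matrices, one acting on outcomes and one on covariates. Their main result, Theorem 5, is the sign consistency of an adaptive LASSO estimator. It requires a noise variance tending to zero, a restricted eigenvalue condition, and $n=o(N)$ non-zero weights, so that most of the $N$ units have no neighbour. They leave the removal of variance decay open. In section 4.2 we show that their decay and eigenvalue assumptions cannot hold together.

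Much of the later work uses instruments and has one unknown matrix; see Ahrens and Bhattacharjee [2015], Lam and Souza [2020] and Chernozhukov et al. [2021]. Juodis et al. [2026] prove exact support recovery for such a model, with bounded degrees, non-degenerate instruments and weights of larger order than $(\log N/T)^{1/2}$. In de Paula et al. [2025] a single network carries both kinds of spillover. Ma et al. [2023] and Reuvers and Wijler [2021] estimate two matrices in a related autoregression, the latter under bandedness. The closest work is Rose [2018], who treats two unknown sparse networks. He obtains identification by reading sparsity as exclusion restrictions of unknown location, and applies the estimation and selection theory of Gautier and Tsybakov [2011]. As far as we know, none of these papers determines the sample size that sign recovery requires.

Our contribution has two parts. The first is an entrywise error bound whose leading term, including its constant, is that of an oracle who knows the neighbours and the conditional means. It assumes sub-Gaussian data, strictly exogenous covariates and the identification and rate conditions of section 4. It allows constant noise variance, arbitrary cross-sectional dependence in the noise, growing degrees and $n\gg N$. Sign consistency follows from it.

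The second is a lower bound that matches the first exactly on tree-like Gaussian models with small weights of equal magnitude. For $d\to\infty$ neighbours of weight $\theta/d$, with $0<\theta<1$, the threshold is $8\sigma^2\theta^{-4}d^3\log(Nd)$. It is the same whether or not the neighbours are known. A Euclidean bound at the usual sparse regression rate $\kappa^{-1}(d\log N/T)^{1/2}$ would certify the signs only at order $d^4\log N$.

Several ingredients are borrowed. Identification through neighbours of neighbours is the idea of Bramoullé et al. [2009]. Our first step is a form of the program of Javanmard and Montanari [2014]. The instruments come from the fix-point iteration of Wold [1981], with errors propagated as in fitted value iteration (Munos and Szepesvári [2008]). Instrumenting with an estimated reduced form goes back at least to Brundy and Jorgenson [1971]. The constant 8 is that of support recovery in a Gaussian sequence (see Butucea et al. [2018]). What is new is that it survives simultaneity and weak, estimated instruments.

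Section 2 gives the model and section 3 the estimator. Section 4 contains the assumptions and results. Section 5 discusses computation, section 6 verifies identification on a lattice, and section 7 concludes. Proofs are collected in section 8.

## 2 The Model

We observe

$$y_t=W_1^*y_t+W_2^*X_t\beta^*+\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$

where $y_t$ is $N\times1$, $X_t$ is $N\times K$ and $\beta_1^*=1$. Put $V^*=W_2^*-I$. Both $W_1^*$ and $V^*$ have zero diagonal and absolute row sums at most a known $\eta<1$. Their $i$-th rows, written as column vectors, are $w_i^*$ and $v_i^*$.

The vector $\xi^*$ collects the entries of $W_1^*$ and $V^*$. It has $n\ge1$ non-zero entries, each of magnitude at least $\omega$. The *neighbours* of unit $i$ form the set $S_i=\operatorname{supp}(w_i^*)\cup\operatorname{supp}(v_i^*)$, and $d=\max_i|S_i|$. Thus $d\le n$ and $d\omega\le2$.

Let $\Pi=(I-W_1^*)^{-1}W_2^*$, $R=\Pi-I$ and $G=W_1^*+V^*$. Then

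$$R=W_1^*R+G.\tag{2.2}$$

With $x_t=\operatorname{vec}(X_t)$, the reduced form is

$$y_t=Mx_t+\nu_t,\qquad M=\beta^{*\top}\otimes\Pi,\qquad\nu_t=(I-W_1^*)^{-1}\epsilon_t.$$

Write $m_i^\top$ for the $i$-th row of $M$, and $e_i$ for the $i$-th unit vector of whichever dimension is needed. Let $b_i^*=\beta^*\otimes(e_i+v_i^*)-e_i$, whose first $N$ entries form $v_i^*$. Then

$$y_{ti}=w_i^{*\top}y_t+(e_i+b_i^*)^\top x_t+\epsilon_{ti},\qquad m_i=e_i+M^\top w_i^*+b_i^*.\tag{2.3}$$

For a set $S\not\ni i$, let $\mathcal P_i(S)$ be the linear space of pairs $(w,b)\in\mathbb R^N\times\mathbb R^{NK}$ in which $w$ is supported on $S$, $b$ is supported on the covariates of the units in $S\cup\{i\}$, and the $i$-th entry of $b$ is zero. Its *weight coordinates* are the entries of $w$ and $b$ with index in $S$. The true pair $(w_i^*,b_i^*)$ lies in $\mathcal P_i(S_i)$.

## 3 Sparse Estimation of the Weight Matrices

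Finding a link is often much easier than deciding which matrix it belongs to. The estimator separates these two tasks.

### 3.1 Example 1

Take two units, with

$$y_{t1}=w_1y_{t2}+x_{t1}+\epsilon_{t1},\qquad y_{t2}=w_2y_{t1}+x_{t2}+\epsilon_{t2}.$$

The presence of the first link shows in $R_{12}=w_1/(1-w_1w_2)$. Its type shows in $R_{11}=w_1w_2/(1-w_1w_2)$, which would vanish if the link acted through covariates alone. If $w_2=0$, the first equation can indeed be written as

$$y_{t1}=w_1x_{t2}+x_{t1}+(\epsilon_{t1}+w_1\epsilon_{t2}).$$

The type of a link is therefore revealed by a product of two weights. This explains the fourth power of $\omega$ in the threshold.

### 3.2 The estimator

For an $N\times N$ matrix $Q$ and $S\not\ni i$, define

$$r_i(S;Q)=\min_{\|w\|_1\le\eta}\ \max_{k\notin S}\Big|Q_{ik}-\sum_{j\in S}w_jQ_{jk}\Big|.$$

By (2.2), $r_i(S_i;R)=0$. Let $\tau>0$, and let $\lambda_T=c_0(\log N/T)^{1/2}$ for a large enough constant $c_0$.

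1. *Reduced form.* For $k\le N$, let $\zeta_k\in\mathbb R^T$ have the least Euclidean norm subject to $\|T^{-1}\sum_t\zeta_{kt}x_t-e_k\|_\infty\le\lambda_T$. Set $\widehat\Pi_{jk}=T^{-1}\sum_t\zeta_{kt}y_{tj}$ and $\widehat R=\widehat\Pi-I$.

2. *Neighbours.* The *threshold rule* sets $\widehat S_i=\{k\ne i:|\widehat R_{ik}|>\tau\}$. Alternatively, the *search rule* takes $\widehat S_i$ to be a smallest set with $r_i(\widehat S_i;\widehat R)\le\tau$.

3. *Instruments.* Start from $m_i^{(0)}=e_i$, and let $M^{(l)}$ have rows $m_i^{(l)\top}$. For $l=1,\dots,L=\lceil2(1-\eta)^{-1}\log T\rceil$, let $m_i^{(l)}$ minimize $\sum_t(y_{ti}-m^\top x_t)^2$ over
$$m=e_i+M^{(l-1)\top}w+b,\qquad(w,b)\in\mathcal P_i(\widehat S_i),\quad\|w\|_1\le\eta.$$

4. *Weights.* Let $(\widetilde w_i,\widetilde b_i)\in\mathcal P_i(\widehat S_i)$ solve the square linear system
$$\sum_t\big\{(M^{(L)\top}w+b)^\top x_t\big\}\big\{y_{ti}-\widetilde w_i^\top y_t-(e_i+\widetilde b_i)^\top x_t\big\}=0\quad\text{for all }(w,b)\in\mathcal P_i(\widehat S_i).$$
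The weight coordinates, completed by zeros, form $\widetilde\xi$.

5. *Signs.* Obtain $\widehat\xi$ by setting to zero the entries of $\widetilde\xi$ of magnitude at most $\omega/2$.

For $k\ge2$, let $\widehat\beta_k$ be the average over $i$ of the entry of $\widetilde b_i$ that multiplies unit $i$'s own $k$-th covariate, and let $\widehat\beta_1=1$. If a step has no solution, the output is arbitrary.

## 4 Properties of the Estimators

### 4.1 Main assumptions and notations

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry. Let $\Sigma=E(x_tx_t^\top)$. For $f,g\in\mathbb R^{NK}$ put

$$\langle f,g\rangle_\Sigma=f^\top\Sigma g,\qquad\langle f,g\rangle_T=\frac1T\sum_t(f^\top x_t)(g^\top x_t),\qquad\langle\epsilon_j,f\rangle=\frac1T\sum_t\epsilon_{tj}f^\top x_t.$$

Define $\langle\nu_j,f\rangle$, $\|f\|_\Sigma$ and $\|f\|_T$ accordingly.

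Let $\Gamma_i$ be the matrix of the quadratic form $(w,b)\mapsto\|M^\top w+b\|_\Sigma^2$ on $\mathcal P_i(S_i)$. Let $\Omega_i$ be the block of $\Gamma_i^{-1}$ belonging to the weight coordinates. For white noise of variance $\sigma^2$, the matrix $\sigma^2\Omega_i/T$ is the usual asymptotic covariance of an oracle who knows $S_i$ and instruments each $y_{tj}$ by $m_j^\top x_t$. Define

$$\kappa^{-2}=\max_{i,\ell}(\Omega_i)_{\ell\ell},\qquad\Lambda=\max_i\|\Omega_i\|_\infty,$$

$$\Delta=\min\{r_i(S;R):\ i\notin S,\ |S|\le|S_i|,\ S\ne S_i\}.$$

Note that $1\le\Lambda\kappa^2\le2d$. Our assumptions are as follows.

**B1.** $K$ and $\eta$ are fixed, and $\|\beta^*\|_1\le\bar\beta$.

**B2.** The process $x_t$ is second-order stationary with mean zero, $\lambda_{\min}(\Sigma)\ge u>0$ and $\max_k\Sigma_{kk}\le\bar u$. Whenever $\|f\|_\Sigma=1$ and $0<z\le1$,
$$P\big(|\|f\|_T^2-1|>z\big)\le C_1\exp(-C_2Tz^2).$$

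**B3.** For every $j$ and $a\in\mathbb R^T$,
$$E\Big\{\exp\Big(\sum_ta_t\epsilon_{tj}\Big)\,\Big|\,x_1,\dots,x_T\Big\}\le\exp(\sigma^2\|a\|_2^2/2).$$

**B4.** Every $\Gamma_i$ is invertible. If the search rule is used, $\Delta\ge2\tau$. If the threshold rule is used, $|R_{ik}|\ge3\tau/2$ for $k\in S_i$ and $|R_{ik}|\le\tau/2$ for all other $k\ne i$.

Throughout, $c,C,c_0,c_1,c_2$ are positive constants depending only on the fixed quantities $K,\eta,\bar\beta,u,\bar u,C_1,C_2,\sigma$. The values of $c$ and $C$ may change from line to line.

The concentration bound in B2 holds for independent sub-Gaussian vectors. It also holds for stationary Gaussian processes whose standardized linear combinations have uniformly bounded spectral densities (Basu and Michailidis [2015], Proposition 2.4). Assumption B3 permits serial correlation and leaves cross-sectional dependence unrestricted. It does not cover lagged outcomes as covariates, but Theorem 5 does not use it.

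Conditions on $\Delta$ and $\Gamma_i$ are needed for identification. Suppose that $(e_i-w)^\top\Pi=(e_i+v)^\top$, where $w$ and $v$ have zero $i$-th entry. Replacing row $i$ by $(w,v)$, and $\epsilon_{ti}$ by $(e_i-w)^\top\nu_t$, leaves the data unchanged. If $\Delta=0$, such a row exists with a different and no larger neighbour set. If $\Gamma_i$ is singular, there is a whole line of such rows supported on $S_i$. Only the row sum bounds or further restrictions could exclude them.

### 4.2 Example 2

The restricted eigenvalue condition A8 of Lam and Souza [2014] cannot serve in place of B4. Their quadratic form, evaluated at a pair of $N\times N$ matrices $(P,Q)$, is $E\|Py_t+QX_t\beta^*\|_2^2$. Choose

$$P=e_ie_j^\top(I-W_1^*),\qquad Q=-e_ie_j^\top W_2^*.$$

The form then equals $\operatorname{var}(\epsilon_{tj})$. The entry $P_{ij}$ is 1, and the other entries of $P$ and $Q$ have total magnitude at most 3. Their cone constant is at least 7, so the pair lies in their cone.

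Their squared restricted eigenvalue is therefore at most $\min_j\operatorname{var}(\epsilon_{tj})$. Their assumption A2 makes this tend to zero, while A8 requires it to stay away from zero. Letting the eigenvalue decay does not help: their error bounds divide a multiple of the noise variance bound by its square, and so do not converge.

### 4.3 Main results

Let $\mathcal V_i=\{M^\top w+b:(w,b)\in\mathcal P_i(S_i)\}$. For a weight coordinate $\ell$, let $\psi_{i\ell}\in\mathcal V_i$ correspond to the $\ell$-th column of $\Gamma_i^{-1}$. For $0<\alpha<1$ put

$$\gamma=c_1\Big(\frac{d+\log N}T\Big)^{1/2},\qquad z_\alpha=\Big(\frac{2\log(n/\alpha)}T\Big)^{1/2},$$

and define the events

$$\begin{aligned}
\mathcal A_1&=\{|\langle\nu_j,f\rangle|\le\gamma\|f\|_T\text{ for all }i,j\text{ and }f\in\mathcal V_i\},\\
\mathcal A_2&=\{|\langle f,g\rangle_T-\langle f,g\rangle_\Sigma|\le\gamma\|f\|_\Sigma\|g\|_\Sigma\text{ for all }i\text{ and }f,g\in\mathcal V_i\},\\
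\mathcal A_3&=\{|\langle\epsilon_i,\psi_{i\ell}\rangle|\vee\tfrac{1-\eta}2|\langle\nu_j,\psi_{i\ell}\rangle|\le\sigma z_\alpha\|\psi_{i\ell}\|_T\text{ for all }i,\ell\text{ and }j\in S_i\},\\
\mathcal A_4&=\{\text{step 1 is feasible and }\|\widehat R-R\|_{\max}\le c_2\lambda_T\}.
\end{aligned}$$

**Lemma 1.** *Let B1–B3 hold, with $c_0,c_1,c_2$ large enough and $(d+\log N)/T\le c$. Then $\gamma\le1/2$, and $\mathcal A=\mathcal A_1\cap\dots\cap\mathcal A_4$ has probability at least $1-8\alpha-C/N$.*

The next lemma controls the estimated instruments. Its second bound is what allows the same sample to be used in step 4.

**Lemma 2.** *Under the conditions of Lemma 1, suppose that $\widehat S_i=S_i$ for all $i$. Put $D_j=m_j^{(L)}-m_j$. Then on $\mathcal A_1\cap\mathcal A_2$, for all $j,k$,*
$$\|D_j\|_T\le C\gamma,\qquad|\langle\nu_k,D_j\rangle|+|\langle\epsilon_k,D_j\rangle|\le C\gamma^2.$$

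We can now state the entrywise oracle inequality.

**Theorem 1.** *Let B1–B4 hold, and put $\vartheta=\{\Lambda d(d+\log N)/T\}^{1/2}$. If $\vartheta\le c$ and $\lambda_T\le c\tau$, then on $\mathcal A$ we have $\widehat S_i=S_i$ for all $i$, $\|\widehat\beta-\beta^*\|_1\le C\gamma$, and*

$$\|\widetilde\xi-\xi^*\|_\infty\le(1+C\vartheta)\,\frac\sigma\kappa\Big(\frac{2\log(n/\alpha)}T\Big)^{1/2}+C\Lambda\,\frac{d+\log N}T.\tag{4.1}$$

The main result follows from it.

**Theorem 2.** *Let B1–B4 hold. Suppose that $n\to\infty$, $\lambda_T=o(\tau)$ and*

$$\Lambda(d+\log N)=o(T\omega).\tag{4.2}$$

*If, for some fixed $\delta>0$,*

$$T\ge(1+\delta)\,\frac{8\sigma^2\log n}{\kappa^2\omega^2},\tag{4.3}$$

*then $P\{\operatorname{sign}(\widehat\xi)=\operatorname{sign}(\xi^*)\}\to1$.*

**Remark 1.** Since $d\omega\le2$, condition (4.2) follows from (4.3) whenever $\omega\to0$, $\log N=O(\log n)$ and $\Lambda\kappa^2=O(1)$. The last requirement is automatic for bounded $d$. If instead $\omega$, $\kappa$ and $\tau$ stay away from zero, all the rate conditions hold as soon as $T/\log N\to\infty$.

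We turn to the converse. Take a directed graph without loops in which every unit has exactly $d$ neighbours. Let $G$ have entries $\pm\omega$ on its links and zeros elsewhere, with $d\omega\le\eta$. Let $\mathcal M(G)$ be the class of models (2.1) with $K=1$ in which:

- each non-zero entry of $G$ belongs wholly to $W_1^*$ or wholly to $V^*$, so that $n=Nd$;
- the $x_t$ are independent $N(0,I)$;
- the $\epsilon_t$ are independent $N(0,\Sigma_\epsilon)$, independent of the covariates, where $\Sigma_\epsilon$ is any covariance matrix with diagonal entries at most $\sigma^2$.

Call $G$ *tree-like* if, from each unit, the directed walks of lengths 0, 1, 2 and 3 all end at different units. Such graphs exist for every $d$. For instance, take units $(a,p_1,p_2,p_3)\in\mathbb Z_4\times\{1,\dots,d\}^3$ with neighbours $(a+1,p_2,p_3,p)$, $p=1,\dots,d$, or any number of disjoint copies of this graph.

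**Theorem 3.** *Let $N\to\infty$ and $\omega\to0$, and fix $0<\delta<1$. Put $n_0=n$ if $G$ is tree-like and $n_0=N$ otherwise. If*
$$T\le(1-\delta)\,\frac{8\sigma^2\log n_0}{d\omega^4},$$
*then every estimator $\bar\xi$, even one that is given $G$, satisfies*
$$\inf_{\mathcal M(G)}P\{\operatorname{sign}(\bar\xi)=\operatorname{sign}(\xi^*)\}\to0.$$

**Corollary 4.** *Let $G$ be tree-like, with $N\to\infty$ and $\omega\to0$. The degree $d$ may be bounded or divergent. Fix $0<\delta<1$ and put*
$$T^*=\frac{8\sigma^2\log(Nd)}{d\omega^4}.$$
*If $T\ge(1+\delta)T^*$, then $\widehat\xi$, computed with the threshold rule at $\tau=\omega/2$, is sign consistent uniformly over $\mathcal M(G)$. If $T\le(1-\delta)T^*$, the worst-case probability of sign recovery over $\mathcal M(G)$ tends to zero for every estimator.*

Assumptions B2 and B3 are stronger than the tail and dependence assumptions of Lam and Souza [2014]. Our last result shows that variance decay can be dropped under theirs too. It uses only the event

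$$\max_j\Big\|\frac1T\sum_t\epsilon_{tj}x_t\Big\|_\infty\le\lambda,\qquad\Big\|\frac1T\sum_tx_tx_t^\top-\Sigma\Big\|_{\max}\le\lambda.\tag{4.4}$$

Their Theorem 1, with the variance factor set to one, gives (4.4) with probability tending to one when $\lambda$ is a large multiple of $\{\log(T\vee N)/T\}^{1/2}$. It requires their A3–A6 and, in their notation, $\alpha>1/2-1/w$ and $N=o(T^{w/4-1/2}\log^{w/4}T)$.

For each $i$, take a smallest $S$ for which some $(w,b)\in\mathcal P_i(S)$ satisfies $\|w\|_1\le\eta$, $\|b\|_1\le2\bar\beta$ and

$$\Big\|\frac1T\sum_tx_t\{y_{ti}-w^\top y_t-(e_i+b)^\top x_t\}\Big\|_\infty\le\lambda.$$

Apply step 5 to the weight coordinates of any such pair, and call the result $\check\xi$. Moment constraints of this kind are used by Gautier and Tsybakov [2011].

**Theorem 5.** *Let B1 hold, let $\lambda_{\min}(\Sigma)\ge u$, and let every $\Gamma_i$ be invertible. If $\lambda\le c\min(\Delta,\kappa\omega)^2$, with $c$ depending only on $\eta,\bar\beta,u$, then $\operatorname{sign}(\check\xi)=\operatorname{sign}(\xi^*)$ on the event (4.4).*

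When $\omega$, $\kappa$ and $\Delta$ stay away from zero, this only asks that $\lambda\to0$. There is no restriction on $n$.

## 5 Practical Implementation

Step 1 consists of $N$ convex quadratic programs. Step 3 consists of $O(N\log T)$ convex quadratic programs, each with $O(d)$ variables once the neighbours have been found. Step 4 consists of $N$ linear systems. With the threshold rule, the procedure is therefore polynomial in $N$ and $T$ whatever the degree.

The search rule and $\check\xi$ need $O(N^{d+1})$ linear programs on the events considered above. This is polynomial only for bounded $d$.

The inputs are $\eta$, $\lambda_T$, $\tau$ and $\omega$. The degree, $\kappa$ and the noise covariance matrix are not needed. If $B$ denotes the right side of (4.1), any cut-off in $[B,\omega-B)$ can replace $\omega/2$ in step 5.

## 6 A Lattice Example

The identification conditions do not require a tree-like graph or small weights. They hold for rook contiguity with unequal weights of either sign, and for any $\eta<1$.

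**Proposition 1.** *Place the units on a square torus of side at least 15. Let $W_1^*$ be non-zero exactly at the four rook neighbours of each unit, and let $W_2^*=I+\varphi W_1^*$ with $s=1+\varphi\ne0$. If $\lambda_{\min}(\Sigma)\ge u$, then every $\Gamma_i$ is invertible and*
$$\Delta\ge\frac{|s|}2\Big(\frac\omega5\Big)^5,\qquad\kappa\ge u^{1/2}\Big(1+\frac{20}{|s|\omega}\Big)^{-1}.$$

For fixed $\omega$ and $\varphi$ these bounds do not depend on $N$. Hence Theorem 5, and Theorem 2 with the search rule, cover this model, in which $n\ge4N$. The estimators use neither the lattice nor the proportionality of the matrices. The excluded value $s=0$ is the spatial error model, for which $R=0$.

## 7 Conclusion

Under the stated identification and rate conditions, the signs of both weight matrices can be recovered without variance decay or external instruments. For tree-like Gaussian models with small weights of equal magnitude, the necessary and sufficient sample sizes agree in their leading constant.

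The estimators are not the adaptive LASSO. We do not claim that (4.3) is necessary for every individual network, or when the noise covariance is known. The sharp constant also remains open for weights that do not tend to zero and for lagged outcomes as covariates.

## 8 Appendix

**Proof of Lemma 1.** Each $\nu_{tj}$ is a combination of the $\epsilon_{tk}$ whose coefficients have absolute sum at most $(1-\eta)^{-1}$. By Jensen's inequality, B3 therefore holds for $\nu$ with $\sigma/(1-\eta)$ in place of $\sigma$. For any $f$ determined by the covariates, the Chernoff bound gives

$$P\big(|\langle\epsilon_j,f\rangle|>\sigma z\|f\|_T\big)\le2e^{-Tz^2/2},\qquad P\Big(|\langle\nu_j,f\rangle|>\frac{\sigma z\|f\|_T}{1-\eta}\Big)\le2e^{-Tz^2/2},\tag{8.1}$$

also conditionally on the covariates. There are at most $2n$ pairs $(i,\ell)$ and $2n^2$ triples $(i,\ell,j)$ in $\mathcal A_3$. Hence $P(\mathcal A_3^c)\le4\alpha+4n^2(\alpha/n)^4\le8\alpha$.

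We use three standard facts (Vershynin [2018], sections 4.2 and 4.4). The unit sphere in dimension $p$ has an $a$-net of at most $(1+2/a)^p$ points. The norm of a linear form is at most twice its maximum modulus on a $1/2$-net. The norm of a symmetric bilinear form is at most twice the maximum modulus of its quadratic form on a $1/4$-net.

Here $\dim\mathcal V_i\le p=(K+1)(d+1)$. Applying (8.1) conditionally on the covariates, and B2, we obtain

$$P(\mathcal A_1^c)\le2N^25^p\exp\Big\{-\frac{T(1-\eta)^2\gamma^2}{8\sigma^2}\Big\},\qquad P(\mathcal A_2^c)\le C_1N9^p\exp(-C_2T\gamma^2/4).$$

Both are at most $C/N$ when $c_1$ is large. Taking $c$ small then ensures $\gamma\le1/2$.

For $\mathcal A_4$, put $a_k=\Sigma^{-1}e_k$. Then $\langle a_k,e_l\rangle_\Sigma=1\{k=l\}$, $\|a_k\|_\Sigma^2\le1/u$ and $\|e_l\|_\Sigma^2\le\bar u$. Normalize these vectors, and apply B2 to them and to their pairwise sums and differences. By polarization and a union bound, for large $c_0$ the following holds with probability at least $1-C/N$: for every $k$, the vector $(a_k^\top x_t)_{t\le T}$ is feasible in step 1 and has mean square at most $2/u$.

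The minimizer $\zeta_k$ then has mean square at most $2/u$, and it depends only on the covariates. Moreover

$$|\widehat\Pi_{jk}-\Pi_{jk}|\le\lambda_T\|m_j\|_1+\Big|\frac1T\sum_t\zeta_{kt}\nu_{tj}\Big|,\qquad\|m_j\|_1\le\frac{2\bar\beta}{1-\eta}.$$

By the conditional Chernoff bound, the last term in the first inequality is at most $C(\log N/T)^{1/2}$ for all $j,k$, except with probability $2/N$. □

**Proof of Lemma 2.** Put $D_i^{(l)}=m_i^{(l)}-m_i$, and

$$E_l=\max_i\|D_i^{(l)}\|_T,\qquad F_l=\max_{i,k}|\langle\nu_k,D_i^{(l)}\rangle|.$$

By (2.3), $D_i^{(0)}\in\mathcal V_i$, and its $L_1$ norm is bounded. So $E_0\le C$ by $\mathcal A_2$, and $F_0\le\gamma E_0$ by $\mathcal A_1$.

If $(w,b)$ is the pair chosen for unit $i$ at iteration $l$, then

$$D_i^{(l)}=\sum_jw_jD_j^{(l-1)}+f,\qquad f=M^\top(w-w_i^*)+b-b_i^*\in\mathcal V_i.$$

Thus $\|f\|_T\le E_l+\eta E_{l-1}$, and $\mathcal A_1$ gives

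$$F_l\le\eta F_{l-1}+\gamma(E_l+\eta E_{l-1}).\tag{8.2}$$

Up to an additive constant, the mean squared residual at $m_i+D$ is $\|D\|_T^2-2\langle\nu_i,D\rangle$. The pair $(w_i^*,b_i^*)$ is feasible and corresponds to $D=\sum_jw_{ij}^*D_j^{(l-1)}$. Comparing it with the minimizer gives

$$E_l^2\le\eta^2E_{l-1}^2+2F_l+2\eta F_{l-1}.\tag{8.3}$$

Let $\theta=(1+\eta)/2$, $\rho=\eta/\theta<1$, $B=2/(1-\rho)$ and $a_l=\max(\theta^lE_0,B^2\gamma)$. Then $\eta a_{l-1}\le\rho a_l$ and $B\rho+2=B$. We show by induction that $E_l\le a_l$ and $F_l\le B\gamma a_l$. This holds for $l=0$.

Assume it for $l-1$. Then (8.2) gives $F_l\le\gamma(B\rho a_l+a_l+E_l)$. If $E_l>a_l$, (8.3) yields

$$E_l^2\le\rho^2E_l^2+2B(1+\rho)\gamma E_l.$$

This implies $E_l\le B^2\gamma\le a_l$, a contradiction. So $E_l\le a_l$, and then $F_l\le B\gamma a_l$.

Since $\theta^L\le1/T$, we have $a_L\le C\gamma$. The bound involving $\epsilon$ follows from $\epsilon_t=(I-W_1^*)\nu_t$. □

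**Proof of Theorem 1.** A diagonal entry of $\Gamma_i$ belonging to $b$ is at most $\bar u$. Hence $\Lambda\ge\kappa^{-2}\ge1/\bar u$, and

$$\gamma\le C\vartheta,\qquad\kappa^{-1}\le C\Lambda.\tag{8.4}$$

In particular the conditions of Lemma 1 hold. We work on $\mathcal A$.

*Neighbours.* For small $c$ we have $\|\widehat R-R\|_{\max}\le\tau/4$. By B4, the threshold rule returns $S_i$. Also $|r_i(S;\widehat R)-r_i(S;R)|\le\tau/2$ for every $S$. So the search rule accepts $S_i$ and rejects every other set of no larger size. Lemma 2 now applies.

*A preliminary bound.* Fix $i$, and write $D_h=\sum_jh_jD_j$ for $h\in\mathbb R^N$. For a solution of step 4, put

$$(h,g)=(\widetilde w_i-w_i^*,\widetilde b_i-b_i^*),\qquad f=M^\top h+g,\qquad a=\|h\|_1.$$

The residual in step 4 is $\epsilon_{ti}-h^\top\nu_t-f^\top x_t$. The system is therefore equivalent to

$$\langle\phi,f\rangle_T=\langle\epsilon_i,\phi\rangle-\sum_jh_j\langle\nu_j,\phi\rangle\tag{8.5}$$

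for all $\phi=M^\top h'+g'+D_{h'}$ with $(h',g')\in\mathcal P_i(S_i)$.

The block of $\Gamma_i^{-1}$ belonging to $h$ is symmetric with absolute row sums at most $\Lambda$, so its spectral norm is at most $\Lambda$. Minimizing $\|f\|_\Sigma^2$ over $g$ gives the quadratic form in $h$ of the inverse of this block. Hence $\|h\|_2^2\le\Lambda\|f\|_\Sigma^2$, and by $\mathcal A_2$,

$$a\le(2d\Lambda)^{1/2}\|f\|_T,\qquad a\gamma\le C\vartheta\|f\|_T.\tag{8.6}$$

Take $(h',g')=(h,g)$ in (8.5). Using $\mathcal A_1$, Lemma 2 and then (8.6),

$$\|f\|_T^2\le\{Ca\gamma\|f\|_T+Ca^2\gamma^2\}+\{2\gamma\|f\|_T+Ca\gamma^2\}\le C\vartheta\|f\|_T^2+C\gamma\|f\|_T.$$

The second brace, and with it the last term, comes only from $\langle\epsilon_i,\phi\rangle$. Choose $c$ so that $C\vartheta\le1/2$.

For the homogeneous version of (8.5), in which that term is absent, we get $\|f\|_T=0$. Then $(h,g)=0$ by $\mathcal A_2$ and the invertibility of $\Gamma_i$. So the square system has exactly one solution. That solution satisfies

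$$\|f\|_T+\|f\|_\Sigma\le C\gamma,\qquad a\le C\vartheta.\tag{8.7}$$

*The entrywise bound.* Let $\ell$ be a weight coordinate. Take $(h',g')$ to be the $\ell$-th column of $\Gamma_i^{-1}$, and write $\psi=\psi_{i\ell}$. Then $\|h'\|_1\le\Lambda$ and $\|\psi\|_\Sigma\le\kappa^{-1}$. The error in coordinate $\ell$ equals $\langle\psi,f\rangle_\Sigma$. By (8.5) with $\phi=\psi+D_{h'}$, it equals $I_1+I_2+I_3+I_4$, where

$$\begin{aligned}
I_1&=\langle\epsilon_i,\psi\rangle,\qquad I_2=-\sum_jh_j\langle\nu_j,\psi\rangle,\qquad I_3=\langle\psi,f\rangle_\Sigma-\langle\psi,f\rangle_T,\\
I_4&=\langle\epsilon_i,D_{h'}\rangle-\sum_jh_j\langle\nu_j,D_{h'}\rangle-\langle D_{h'},f\rangle_T.
\end{aligned}$$

The events $\mathcal A_2$ and $\mathcal A_3$, together with (8.7), give

$$|I_1|\le(1+\gamma)\sigma z_\alpha/\kappa,\qquad|I_2|\le C\vartheta\sigma z_\alpha/\kappa,\qquad|I_3|\le C\gamma^2/\kappa.$$

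Lemma 2 and (8.7) give $|I_4|\le C\Lambda\gamma^2$. Entries outside $S_i$ have no error, so (4.1) follows from (8.4).

Finally, let $(i,k)$ index the $k$-th covariate of unit $i$. Since $M^\top h=\beta^*\otimes\Pi^\top h$ and $g_{(i,1)}=0$, we have $g_{(i,k)}=f_{(i,k)}-\beta_k^*f_{(i,1)}$. This is at most $C\gamma$ in magnitude by (8.7) and $\lambda_{\min}(\Sigma)\ge u$. Averaging over $i$ gives the bound for $\widehat\beta$. □

**Proof of Theorem 2.** By (4.2), $\vartheta^2=o(d\omega)=o(1)$. Apply Lemma 1 and Theorem 1 with $\alpha=n^{-\delta/2}$, noting that $n\to\infty$ forces $N\to\infty$. With probability tending to one, (4.1)–(4.3) give

$$\|\widetilde\xi-\xi^*\|_\infty\le\{1+o(1)\}\frac\omega2\Big(\frac{1+\delta/2}{1+\delta}\Big)^{1/2}+o(\omega)<\frac\omega2.$$

Step 5 then removes exactly the entries whose true value is zero, and the remaining entries have the correct signs. □

**Proof of Theorem 3.** An estimator may discard observations, so we can take $T$ to be the integer part of the stated bound. Since $d\omega\le1$, we then have $T\ge c\,\omega^{-3}\log N$, and $(d+\log N)/T\to0$.

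Mark all links if $G$ is tree-like, and one link of each unit otherwise. There are $n_0$ marked links. For a uniformly random set $\mathcal I$ of units, a link $(i,j)$ has $i\in\mathcal I$ and $j\notin\mathcal I$ with probability $1/4$. Fix $\mathcal I$ so that at least $n_0/4$ marked links have this property, and call them *free*.

We put a prior on $\mathcal M(G)$. Each free link goes to $W_1^*$ or $V^*$ according to an independent fair coin. All other links go to $V^*$. Let $\nu_t\sim N(0,\sigma_0^2I)$ with $\sigma_0^2=\sigma^2/(1+d\omega^2)$, and let $\epsilon_t=(I-W_1^*)\nu_t$. Every noise variance is then at most $\sigma^2$.

The non-zero rows of $W_1^*$ lie in $\mathcal I$ and its non-zero columns lie outside $\mathcal I$. So $W_1^{*2}=0$, and (2.2) gives

$$y_t-(I+G)x_t=W_1^*Gx_t+\nu_t.$$

Given the covariates, the data are thus equivalent to independent regressions $Z_i\theta_i+N(0,\sigma_0^2I_T)$. Here $\theta_i$ holds the entries of $w_i^*$ on free links, and $Z_i$ has the corresponding columns $((Gx_t)_j)_{t\le T}$.

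The entries of each $Z_i$ are independent $N(0,d\omega^2)$. Indeed, either $Z_i$ has at most one column, or the neighbours of $i$ have disjoint neighbour sets. A standard Gaussian $T\times d$ matrix has spectral norm at most $\sqrt T+\sqrt d+z$ with probability at least $1-e^{-z^2/2}$ (Davidson and Szarek [2001], Theorem II.13). Taking $z=2\sqrt{\log N}$, with probability tending to one every $Z_i$ has squared spectral norm at most $(1+\delta)Td\omega^2$.

Condition on such covariates, and put $\varsigma^2=\sigma_0^2/\{(1+\delta)Td\omega^2\}$. Suppose that we observed independent vectors $U_i\sim N(\theta_i,\varsigma^2I)$. We could simulate the regressions by adding to $Z_iU_i$ an independent Gaussian vector with covariance $\sigma_0^2I-\varsigma^2Z_iZ_i^\top$, which is positive semidefinite. So no estimator can do better than the Bayes rule based on the $U_i$.

That rule decides each coin separately, with error probability $p=\Phi(-\omega/(2\varsigma))$, where $\Phi$ is the standard normal distribution function. Now

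$$\frac{\omega^2}{4\varsigma^2}\le2(1-\delta^2)(1+\omega)\log n_0,$$

so $p\ge n_0^{-1+\delta^2/2}$ eventually. Recovering the signs requires recovering every coin. Its prior probability is therefore at most $(1-p)^{n_0/4}+o(1)\to0$. □

**Proof of Corollary 4.** The second statement is Theorem 3. For the first, B1–B3 are immediate, and we check the other conditions of Theorem 2. All bounds below are uniform over $\mathcal M(G)$.

Let $A$ be the adjacency matrix of the graph, and let $F=R-G$. By (2.2), $|F|\le\sum_{p\ge2}(\omega A)^p$ entrywise. The entries of $A^2$ and $A^3$ are at most 1, so those of $A^p$ are at most $d^{p-3}$ for $p\ge3$. Fix $i$ and write $S=S_i$. Since $d\omega\le\eta$,

$$\|F\|_{\max}\le C\omega^2,\qquad\sum_{l\in S}|F_{lk}|\le\sum_{p\ge2}\omega^p(A^{p+1})_{ik}\le C\omega^2,\qquad\|R\|_\infty\le Cd\omega.\tag{8.8}$$

The first bound gives the threshold condition in B4 with $\tau=\omega/2$, for small $\omega$.

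The sets $S_l$, $l\in S$, are disjoint from one another and from $S$. If $k$ lies in their union and $j\in S$, then $(A^2)_{jk}=0$, since otherwise walks of lengths 2 and 3 from $i$ would both end at $k$. Hence $|F_{jk}|\le C\omega^3$ for these $d^2$ values of $k$.

Let $H=R_{S,S^c}R_{S,S^c}^\top$. Expand

$$R_{jk}R_{lk}=G_{jk}G_{lk}+F_{jk}G_{lk}+R_{jk}F_{lk}.$$

Summed over $k\notin S$, the first term gives $d\omega^2I$. The other two contribute absolute row sums of at most $Cd^2\omega^4$ and $Cd\omega^3$. Therefore $\|H-d\omega^2I\|_\infty\le Cd\omega^3$, and $H$ is invertible for small $\omega$.

With $P=\Pi_{SS}$, the quadratic form defining $\Gamma_i$ is $h^\top Hh+\|P^\top h+g\|_2^2$. Consequently

$$\Omega_i=\Gamma_i^{-1}=\begin{pmatrix}H^{-1}&-H^{-1}P\\-P^\top H^{-1}&I+P^\top H^{-1}P\end{pmatrix}.$$

Since $G_{SS}=0$, (8.8) shows that $P-I$ has absolute row and column sums at most $Cd\omega^2\le C\omega$. It follows that

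$$\Big\|d\omega^2\,\Omega_i-\begin{pmatrix}I&-I\\-I&I\end{pmatrix}\Big\|_\infty\le C\omega.$$

So $\kappa^2=\{1+O(\omega)\}d\omega^2$ and $\Lambda\kappa^2=O(1)$.

If $T\ge(1+\delta)T^*$, then (4.3) eventually holds with $\delta/2$, and (4.2) holds by Remark 1. Also $\lambda_T^2/\tau^2\le Cd\omega^2\to0$. Theorem 2 applies along any sequence of models in $\mathcal M(G)$, which gives uniformity. □

**Proof of Theorem 5.** On (4.4) the true pair is feasible, so the chosen set has $|S|\le|S_i|$. For the chosen pair put $h=w-w_i^*$ and

$$f=M^\top h+b-b_i^*=e_i+M^\top w+b-m_i.$$

Then $\|h\|_1\le2$ and $\|f\|_1\le C$. The residual is $\epsilon_{ti}-h^\top\nu_t-f^\top x_t$, so feasibility and (4.4) give $\|\Sigma f\|_\infty\le C\lambda$. Hence

$$u\|f\|_2^2\le\|f\|_\Sigma^2\le\|f\|_1\|\Sigma f\|_\infty\le C\lambda.$$

For $k\le N$ outside $S$ we have $f_k=\sum_jw_jR_{jk}-R_{ik}$. So $r_i(S;R)\le\|f\|_2<\Delta$ for small $c$, which forces $S=S_i$. The error in each weight coordinate is then $|\langle\psi_{i\ell},f\rangle_\Sigma|\le\|f\|_\Sigma/\kappa<\omega/2$. □

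**Proof of Proposition 1.** By (2.2), $R=s\{(I-W_1^*)^{-1}-I\}$.

We first note that any non-empty set $Q$ of at most five units has at least four outside units adjacent to exactly one of its members. Indeed, there is a maximal run of at least two consecutive columns that miss $Q$. At each end of the run, step into it from a member of $Q$. This gives two such units. The same argument for rows gives two more, which differ from the first two because they lie in columns meeting $Q$.

Let $t_m=\frac12(\omega/5)^{5-m}$ for $m=0,\dots,5$. Suppose that $|S|\le4$ and $r_i(S;R)<|s|t_0$, attained at a vector $w$ supported on $S$. Put $a=e_i-w$ and $q=(I-W_1^{*\top})^{-1}a$. Since $R^\top a=s(q-a)$, we have $q_i>1/2$, and $|q_k|<t_0$ outside $S\cup\{i\}$.

One of the five intervals $(t_m,t_{m+1}]$ contains no $|q_j|$ with $j\in S$. For this $m$ let $Q=\{j:|q_j|>t_m\}$. Then $i\in Q\subseteq S\cup\{i\}$, and $|q_j|>t_{m+1}$ on $Q$. If $k\notin Q$ is adjacent to exactly one member of $Q$, then

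$$|a_k|=\Big|q_k-\sum_jq_j(W_1^*)_{jk}\Big|\ge\omega t_{m+1}-4t_m>0,$$

so $k\in S$. Thus $4\ge|S|\ge(|Q|-1)+4$. It follows that $Q=\{i\}$ and $S=S_i$, which proves the bound on $\Delta$.

Next take $(h,g)\in\mathcal P_i(S_i)$, and put $f=M^\top h+g$, $q=(I-W_1^{*\top})^{-1}h$ and $t=\|f\|_2/|s|$. For units $k\notin S_i$ we have $f_k=sq_k$, so $|q_k|\le t$.

For $j\in S_i$, let $k$ be the next unit on the line from $i$ through $j$. Its only neighbour in $S_i$ is $j$, so $h_k=0$ gives $|q_j|\le4t/\omega$. Hence the entries of $h=(I-W_1^{*\top})q$ and of $\Pi^\top h=W_2^{*\top}q$ are at most $20t/\omega$ in magnitude.

In particular $f=0$ implies $(h,g)=0$, so $\Gamma_i$ is invertible. Every weight coordinate of $(h,g)$ is at most $\{1+20/(|s|\omega)\}u^{-1/2}\|f\|_\Sigma$ in magnitude. The smallest constant for which such an inequality holds, over all $i$ and all weight coordinates, is $\kappa^{-1}$. □

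## References

Ahrens, A. and A. Bhattacharjee (2015). Two-step lasso estimation of the spatial weights matrix. *Econometrics 3*(1), 128–155.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist. 43*(4), 1535–1567.

Bramoullé, Y., H. Djebbari, and B. Fortin (2009). Identification of peer effects through social networks. *Journal of Econometrics 150*(1), 41–55.

Brundy, J. M. and D. W. Jorgenson (1971). Efficient estimation of simultaneous equations by instrumental variables. *Review of Economics and Statistics 53*(3), 207–224.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Ann. Statist. 46*(5), 1837–1875.

Chernozhukov, V., C. Huang, and W. Wang (2021). Learning network with focally sparse structure. arXiv:2105.07424.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366. Amsterdam: North-Holland.

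de Paula, Á., I. Rasul, and P. C. L. Souza (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies*. arXiv:1910.07452.

Gautier, E. and A. B. Tsybakov (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

Juodis, A., G. Kapetanios, and V. Sarafidis (2026). Estimation and inference for latent dual networks using high-dimensional IV screening. arXiv:2607.13862.

Lam, C. and P. C. L. Souza (2014). Regularization for spatial panel time series using the adaptive LASSO. Manuscript, London School of Economics. A version was issued as STICERD paper EM/2014/578; our references are to the manuscript with assumptions A1–A8.

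Lam, C. and P. C. L. Souza (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics 38*(3), 693–710.

Ma, Y., S. Guo, and H. Wang (2023). Sparse spatio-temporal autoregressions by profiling and bagging. *Journal of Econometrics 232*(1), 132–147.

Munos, R. and C. Szepesvári (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research 9*, 815–857.

Reuvers, H. and E. Wijler (2021). Sparse generalized Yule–Walker estimation for large spatio-temporal autoregressions with an application to NO₂ satellite data. arXiv:2108.02864.

Rose, C. (2018). Identification of spillover effects using panel data. Working paper, University of Queensland.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wold, H. (Ed.) (1981). *The Fix-Point Approach to Interdependent Systems*. Amsterdam: North-Holland.
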